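\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{leftmargin=*}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Do}{\mathcal{D}}
\newcommand{\Fo}{\mathcal{F}}
\newcommand{\Qo}{\mathcal{Q}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\Lg}{\mathfrak{g}}
\newcommand{\dG}{\mathrm{d}\Gamma}
\newcommand{\Hph}{H_{\mathrm{ph}}}
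\newcommand{\Pph}{P^{\mathrm{ph}}}
\newcommand{\HPF}{H_{\mathrm{PF}}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\jap}[1]{\langle #1\rangle}
\DeclareMathOperator{\im}{Im}

\title[Controllability of the Pauli-Fierz dynamics]{Approximate controllability of the one-electron Pauli-Fierz dynamics by strong uniform electric fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Pauli-Fierz model of non-relativistic QED: one electron with spin, in a potential $V$, coupled to the quantized radiation field in $\R^3$ through an ultraviolet form factor. The control is a spatially uniform electric field, with no bound on its amplitude.

For every non-zero charge, and for $V$ in a class containing Coulomb potentials and polynomial traps, we prove that the system is approximately controllable if and only if $V$ has no period. The state space includes the whole Fock space over the modes on which the form factor does not vanish. In a harmonic trap the control time is arbitrarily small. In sufficiently steep traps, fields of bounded amplitude do not give controllability.
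\end{abstract}

\maketitle

\section{Introduction}

The Pauli-Fierz model describes a non-relativistic electron interacting with the quantized electromagnetic field, and is the standard mathematical model of the emission and absorption of light \cite{Sp}. The Rabi and Jaynes-Cummings models are obtained from it, heuristically, by making the dipole approximation and keeping two atomic levels and one mode of the field \cite[Section 1.1]{BMPS}.

The controllability of these reduced models has been studied in detail. The question is whether a time-dependent classical field can bring any given state arbitrarily close to any other. Boscain, Mason, Panati and Sigalotti answered it affirmatively for the Rabi model at almost every coupling \cite{BMPS}. Pinna and Panati did so for the Jaynes-Cummings model outside a countable set of couplings \cite{PP}; see also \cite{LPL}. There are related results for several atoms \cite{KZS} and several cavities \cite{HK}. All these works concern finitely many modes and use the discreteness of the spectrum. Recently Lonigro \cite{Lo} treated the infinitely many modes of a closed waveguide in the sector with one excitation. He also showed that, in his model, controllability is lost in an infinite waveguide, where photons escape.

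It is natural to ask whether the model from which the reduced ones derive is itself controllable. There are reasons to doubt it. The field has a continuum of modes, each with arbitrary occupation number. The spectrum is continuous, so there is no eigenbasis on which to drive transitions, and no recurrence with which to invert the free evolution. Indeed, the radiation field is the usual example of an environment. Even for a single particle, the results available in the presence of continuous spectrum typically concern bound states \cite{Mi}, or use a confining potential as a control \cite{BP}.

We show that the answer is nevertheless affirmative, if the amplitude of the control is not restricted. The control is a uniform electric field acting on the electron. The charge is any non-zero number, and we make no dipole, rotating wave or few-level approximation. Under Assumption \ref{ass} on the form factor and on the potential $V$, Theorem \ref{main} states that the only obstruction to controllability is a translation symmetry of $V$. In particular, the hydrogen atom is approximately controllable together with its radiation field, ionized states included. Theorem \ref{fast} shows that every unitary operator commuting with the total momentum can be approximated in arbitrarily small time, and that in a harmonic trap every unitary operator can. Recall that without the field a harmonically trapped particle is not controllable at all \cite{MR}. Theorem \ref{bounded} shows that, in contrast with \cite{BMPS,PP}, one cannot in general impose a bound on the control. To our knowledge, this is the first proof of controllability on the full Fock space for an interacting quantum field with a continuum of modes.

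The proof enlarges the set of available Hamiltonians step by step, as in the saturation method of Jurdjevic and Kupka \cite{JK}. This method was brought to infinite dimension by Agrachev and Sarychev \cite{AS}, and to Schr\"odinger equations by Duca and Nersesyan \cite{DN}. Its weakness is that it produces squares, such as the kinetic energy, with one sign only. Our main point is that the continuous spectrum repairs this. An almost monochromatic wave packet of photons behaves, in the limit, as an additional free oscillator which the electron can still address. We control this oscillator and use it to reverse the kinetic energy. A second argument, based on the Poisson summation formula, reverses the potential. We also use four known ideas: the speed-up of an oscillator by quadratic phases, due in this context to Beauchard and Pozzoli \cite{BP}; the phase acquired along a closed loop of an auxiliary oscillator \cite{SM}; the generation of all polynomials from the quadratic ones and one of higher degree \cite{LB}; and recurrence of oscillators \cite{BB}.

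The results are statements about the mathematical model. The controls in the proof accelerate the electron far beyond the non-relativistic regime, and we give no estimate of their size. The case of several electrons is left open.

\section{The Pauli-Fierz model}

\subsection{Definition of the model}
We set $\hbar$, the speed of light and the electron mass equal to $1$. The model is specified by a charge $g\in\R$, a form factor $\chi$ and a potential $V$.

\begin{assumption}\label{ass}
The functions $\chi,V:\R^3\to\R$ are measurable and satisfy:
\begin{enumerate}[label=$(\mathrm{A}_{\arabic*})$]
\item\label{A1} $\chi$ is radial, $\jap{k}^n\chi$ is bounded for every $n$, and $\abs{\chi}$ is bounded away from zero on some shell $0<\kappa_1<\abs{k}<\kappa_2$;
\item\label{A2} $\jap{x}^{-m}V\in L^2$ for some integer $m\ge0$, and the negative part $V_-$ is in $L^2+L^\infty$.
\end{enumerate}
\end{assumption}

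Modes with $\chi(k)=0$ do not interact with the electron, and we omit them. The one-photon space is thus
\[
\h=\{h\in L^2(\{\chi\neq0\};\C^3):\ k\cdot h(k)=0\}.
\]
No mode is omitted if $\chi\neq0$ almost everywhere, for instance if $\chi$ is the Fourier transform of a smooth, compactly supported charge distribution.

Let $\Fo=\Gamma(\h)$ be the bosonic Fock space, with vacuum $\Omega$. Put $\Phi(h)=(a(h)+a^\dagger(h))/\sqrt2$ and $W(h)=\eu^{\iu\Phi(h)}$. For a self-adjoint one-photon operator $\beta$ and $h$ in its domain,
\begin{equation}\label{weyl}
\begin{aligned}
W(h)^*\Phi(f)W(h)&=\Phi(f)+\im\inner{h}{f},\\
W(h)^*\dG(\beta)W(h)&=\dG(\beta)+\Phi(\iu\beta h)+\tfrac12\inner{h}{\beta h}.
\end{aligned}
\end{equation}
The energy and momentum of the field are $\Hph=\dG(\omega)$, with $\omega(k)=\abs{k}$, and $\Pph=\dG(k)$. The vector potential and the magnetic field are $A_j(x)=\Phi(\eu^{-\iu k\cdot x}G_j)$ and $B_j(x)=\Phi(\eu^{-\iu k\cdot x}b_j)$, where
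\[
G_j(k)=\frac{\chi(k)}{\abs{k}^{1/2}}\Big(\ve_j-\frac{k_jk}{\abs{k}^2}\Big),\qquad
b_j(k)=-\iu\,\frac{\chi(k)}{\abs{k}^{1/2}}\,\ve_j\times k .
\]
The Hamiltonian, acting in $\Hi=L^2(\R^3)\otimes\C^2\otimes\Fo$, is
\begin{equation}\label{PF}
\HPF=\tfrac12\big(-\iu\nabla-gA(x)\big)^2-\tfrac g2\,\sigma\cdot B(x)+V(x)+\Hph .
\end{equation}
It is defined by its quadratic form on $\Qo=D(\nabla)\cap D(V_+^{1/2})\cap D(\Hph^{1/2})$. The standard estimate
\begin{equation}\label{fieldbound}
\norm{\Phi(h)\psi}\le C\norm{(1+\omega^{-1/2})h}\,\norm{(\Hph+1)^{1/2}\psi}
\end{equation}
shows that the forms of $(-\iu\nabla-gA)^2+\Hph+1$ and $-\Delta+\Hph+1$ are equivalent. The terms $V_-$ and $\sigma\cdot B$ are infinitesimally bounded with respect to them. Hence, for every $g$, the form of \eqref{PF} is semibounded and closed on $\Qo$.

\subsection{Total momentum and smooth vectors}
Let $Z=\eu^{\iu x\cdot\Pph}$ be the Lee-Low-Pines transformation \cite{LLP}. It commutes with $x$, and maps the total momentum $-\iu\nabla+\Pph$ to $P:=-\iu\nabla$. The Hamiltonian becomes
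\begin{equation}\label{H}
H=Z\HPF Z^*=\tfrac12v^2-\tfrac g2\,\sigma\cdot B+V(x)+\Hph,\qquad v=P-\Pph-gA,
\end{equation}
where $A_j=\Phi(G_j)$ and $B_j=\Phi(b_j)$.

Let $\h_\infty=\bigcap_nD(\omega^n)$, and let $\h_\R$ be the set of $f\in\h_\infty$ with $f(-k)=\overline{f(k)}$. Then $\h_\infty=\h_\R\oplus\iu\h_\R$. Scalar products in $\h_\R$ are real, so the fields $\Phi(f)$, $f\in\h_\R$, commute. The space $\h_\R$ contains $G_j$ and $b_j$, and is invariant under multiplication by $\omega$, $\iu k_j$ and $\eu^{\iu y\cdot k}$.

If $E\subset\h_\infty$ is a subspace of finite dimension $n$, the Schr\"odinger representation identifies $L^2(\R^3)\otimes\C^2\otimes\Gamma(E)\subset\Hi$ with $L^2(\R^{3+n};\C^2)$. Let $\Do_E$ be the corresponding Schwartz space, and $\Do=\bigcup_E\Do_E$. The dense space $\Do$ is invariant under $x$, $P$, $\Pph$, $\Hph$ and $\Phi(f)$, $f\in\h_\infty$. It is contained in $D(H)$, and \eqref{H} holds on it. \emph{Identities between unbounded operators are always meant on $\Do$.}

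We write $\Oc$ for the real smooth functions all of whose derivatives are polynomially bounded. The space $\Do$ is invariant under the unitary groups generated by:
\begin{itemize}
\item multiplication by a function in $\Oc$, in the $x$ or $P$ representation of the electron and any Schr\"odinger representation of finitely many modes in $\h_\infty$, possibly times a Pauli matrix;
\item real linear combinations of the harmonic oscillator Hamiltonians of these variables;
\item the operators $y\cdot v$, $y\in\R^3$.
\end{itemize}
For the last item, the interaction picture gives, with a scalar phase $z$,
\begin{equation}\label{expv}
\eu^{\iu y\cdot v}=z\,\eu^{\iu y\cdot P}\,\Gamma(\eu^{-\iu y\cdot k})\,
W\Big(-g\int_0^1\eu^{\iu sy\cdot k}\textstyle\sum_jy_jG_j\,ds\Big).
\end{equation}
In each case $\Do$ is therefore a core for the generator \cite[Theorem VIII.11]{RS}.

\section{General setting and main results}

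\subsection{General setting}
We study the control system
\begin{equation}\label{sys}
\iu\partial_t\psi=\big(\HPF+u(t)\cdot x\big)\psi,
\end{equation}
where $u$ is piecewise constant with values in $\R^3$. As usual for Stark Hamiltonians, the dynamics is defined in the velocity gauge. Put $\xi(t)=\int_0^tu$. The operator $\eu^{\iu\xi(t)\cdot x}\HPF\,\eu^{-\iu\xi(t)\cdot x}$ is obtained from \eqref{PF} by replacing $-\iu\nabla$ with $-\iu\nabla-\xi(t)$. Its form has the constant domain $\Qo$ and is piecewise polynomial in $t$. By Kisy\'nski's theorem \cite{Ki} it generates a unique unitary propagator $\Xi^u_t$ whose trajectories starting in $\Qo$ are continuous in $\Qo$ and solve the equation in the dual of $\Qo$. The propagator of \eqref{sys} is
\[
\Upsilon^u_t=\eu^{-\iu\xi(t)\cdot x}\,\Xi^u_t .
\]

We give the unitary group $\Un(\Hi)$ the strong topology. For $T>0$, let $\Rc(T)$ be the closure in $\Un(\Hi)$ of the set of all $\Upsilon_t^u$ with $0\le t\le T$. Let $\Rc(0)=\bigcap_{T>0}\Rc(T)$, and let $\Rc_\infty$ be the closure of $\bigcup_T\Rc(T)$.

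\begin{dfn}
The system \eqref{sys} is \textbf{approximately controllable} if, given unit vectors $\Psi_{\rm in},\Psi_{\rm fin}$ and $\eps>0$, one has $\norm{\Upsilon^u_t\Psi_{\rm in}-\Psi_{\rm fin}}<\eps$ for some $u$ and $t$. It is \textbf{strongly controllable} if $\Rc_\infty=\Un(\Hi)$.
\end{dfn}

Strong controllability means that one control can steer any finite orthonormal family close to any other of the same size.

Our tool is a calculus of the Hamiltonians which can be simulated to first order in time. It avoids questions of self-adjointness for the intermediate operators. We shall use it in three settings, so we state it abstractly. A \emph{scale} is a family $\Rc(T)$, $T>0$, of closed subsets of $\Un(\Hi)$ which contain the identity and satisfy $\Rc(T)\Rc(T')\subset\Rc(T+T')$. As before, $\Rc(0)$ denotes their intersection.

\begin{dfn}\label{cone}
Fix a scale and $c\ge0$. A symmetric operator $K:\Do\to\Hi$ belongs to $\Kc(c)$ if for every finite $F\subset\Do$, every $\eps>0$ and all sufficiently small $t>0$, there is $U\in\Rc((c+\eps)t)$ with
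\[
\norm{U\psi-\psi+\iu tK\psi}\le\eps t\qquad\text{for all }\psi\in F.
\]
We set $\Lg=\Kc(0)\cap(-\Kc(0))$. A unitary $S$ is \textbf{admissible} if $S,S^*\in\Rc(0)$ and $S\Do=\Do$.
\end{dfn}

We say that $K$ is \emph{approximated on} $\Do_0$ by a set of operators if, for every finite $F\subset\Do_0$ and $\eps>0$, some $K'$ in the set satisfies $\norm{(K-K')\psi}\le\eps$ for $\psi\in F$. The next lemma is proved in the Appendix.

\begin{lemma}\label{calculus}
For every scale the following hold.
\begin{enumerate}[label=$(\mathrm{K}.\arabic*)$]
\item\label{K1} $\Kc(c)+\Kc(c')\subset\Kc(c+c')$, and $\lambda\Kc(c)\subset\Kc(\lambda c)$ for $\lambda>0$. If a symmetric $K$ is approximated on $\Do$ by $\Kc(c+\eps)$ for every $\eps>0$, then $K\in\Kc(c)$.
\item\label{K2} If $S$ is admissible, then $S^*\Kc(c)S\subset\Kc(c)$.
\item\label{K3} If $d\ge1$ and $\sum_{n=0}^d\lambda^nK_n\in\Kc(c)$ for all $\lambda\in\R$, then $K_d\in\Kc(0)$. If $d$ is odd, then $K_d\in\Lg$.
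\item\label{K4} If $K$ is self-adjoint, $\Do\subset D(K)$, and $\eu^{-\iu tK}\in\Rc(ct)$ for all $t>0$, then $K\in\Kc(c)$.
\item\label{K5} If $K$ is self-adjoint and is approximated by $\Kc(0)$ on a core $\Do_0\subset\Do$, then $\eu^{-\iu tK}\in\Rc(0)$ for all $t>0$.
\end{enumerate}
\end{lemma}

We shall use the following consequences without comment. The set $\Lg$ is a real vector space, closed under approximation on $\Do$ and under conjugation by admissible unitaries. If a polynomial in real parameters takes values in $\Lg$, its coefficients are in $\Lg$. Adding an element of $\Lg$ preserves $\Kc(c)$. Finally, if $K\in\Lg$ is one of the generators listed above \eqref{expv}, then $\eu^{\iu sK}$ is admissible for all $s\in\R$.

\subsection{Statement of the results}
A \emph{period} of $V$ is a vector $y\neq0$ such that $V(\cdot+y)=V$ almost everywhere. In the three theorems, Assumption \ref{ass} holds and $g\neq0$.

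\begin{thm}[\bf Controllability of the Pauli-Fierz dynamics]\label{main}
For the system \eqref{sys}, with controls of unrestricted amplitude, the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the system is approximately controllable;
\item the system is strongly controllable;
\item $V$ has no period.
\end{enumerate}
\end{thm}

Condition (c) holds if $V$ tends to $+\infty$ at infinity. It also holds if $V\not\equiv0$ tends to $0$ at infinity, as the Coulomb potential of finitely many nuclei does.

\begin{thm}[\bf Controllability in small time]\label{fast}
Let the amplitude of the controls be unrestricted. Let $\mathcal G$ be the group of the operators $\eu^{\iu\xi\cdot x}U$, where $\xi\in\R^3$ and $U\in\Un(\Hi)$ commutes with the total momentum. Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\mathcal G\subset\Rc(0)$;
\item if $V$ is bounded, then $\Rc(0)=\mathcal G$;
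\item if $V=Q+V_1$, where $Q$ is a positive definite quadratic form and $V_1\in L^2+L^\infty$, then $\Rc(0)=\Un(\Hi)$.
\end{enumerate}
\end{thm}

\begin{thm}[\bf Obstruction for bounded controls]\label{bounded}
Suppose that $V(x)\ge c_0\abs{x}^8$ for some $c_0>0$ and all large $\abs{x}$. Then, for every $c<\infty$, the system \eqref{sys} with the constraint $\abs{u(t)}\le c$ is not approximately controllable.
\end{thm}

The proof of (c)$\Rightarrow$(b) in Theorem \ref{main} has four steps. We first obtain the vector potential as a control (Section \ref{s:A}), and then reverse the kinetic energy (Section \ref{s:kin}). This yields every unitary commuting with the total momentum (Section \ref{s:fibre}). Finally we reverse the potential and use it to act on the total momentum (Sections \ref{s:pot} and \ref{s:end}).

\section{Proof of Theorem \ref{main}}
\setcounter{subsection}{-1}

\subsection{Preliminaries}
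In this section and the next, all operators are conjugated by $Z$. The free Hamiltonian is then \eqref{H}, and $H\in\Kc(1)$ by \ref{K4}.

Clearly (b) implies (a). Let $T_y=\eu^{\iu y\cdot P}$. Then $T_y^*\Xi^u_tT_y$ is the propagator $\Xi_t^u$ for the potential $V(\cdot-y)$, and Duhamel's formula gives
\begin{equation}\label{transl}
\norm{T_y^*\Upsilon^u_tT_y-\eu^{\iu\xi(t)\cdot y}\,\Upsilon^u_t}\le t\,\norm{V(\cdot-y)-V}_\infty
\end{equation}
whenever the right-hand side is finite. If $y$ is a period, it follows that $\abs{\inner{\psi}{T_y\psi}}$ is conserved for every control. This function is continuous and not constant on the unit sphere. Hence (a) implies (c).

It remains to prove that (c) implies (b). Condition (c) is used only in Section \ref{s:end}.

\subsection{The vector potential as a control}\label{s:A}

\begin{lemma}\label{first}
The space $\Lg$ contains $1$, $x_j$, $v_j$, and $\Phi(f)$ for every $f\in\h_\R$.
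\end{lemma}

\begin{proof}
Apply the constant control $u=\xi/\tau$ for a time $\tau$. The equation for $\Xi^u_t$, tested against $\psi\in\Do$, gives
\[
\norm{(\Xi^u_\tau)^*\psi-\psi}\le\tau\sup_{0\le s\le1}\norm{H\eu^{-\iu s\xi\cdot x}\psi}.
\]
Letting $\tau\to0$ we get $\eu^{-\iu\xi\cdot x}\in\Rc(0)$ for all $\xi$, so $x_j\in\Lg$. Conjugation of $H$ by $\eu^{\iu\lambda x_j}$ gives $H+\lambda v_j+\lambda^2/2\in\Kc(1)$. By \ref{K3}, $1\in\Kc(0)$. By \ref{K5} all scalar phases are then in $\Rc(0)$, so $1\in\Lg$. Subtracting $\lambda^2/2$ and using \ref{K3} again, we get $v_j\in\Lg$.

Thus $\eu^{\iu y\cdot v}$ is admissible. By \eqref{expv},
\begin{equation}\label{move}
\eu^{-\iu y\cdot v}\,\Phi(f)\,\eu^{\iu y\cdot v}=\Phi(\eu^{\iu y\cdot k}f),\qquad f\in\h_\R .
\end{equation}
If $\{j,l,n\}=\{1,2,3\}$, then $[v_l,v_j]=\pm\iu gB_n$. Therefore $\Lg$ contains
\[
\eu^{-\iu tv_l}v_j\eu^{\iu tv_l}-v_j=\pm g\int_0^t\Phi(\eu^{\iu sk_l}b_n)\,ds .
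\]
Divide by $t$ and let $t\to0$. Since $g\neq0$, we get $B_n\in\Lg$. By \eqref{move}, $\Phi(\eu^{\iu y\cdot k}b_n)\in\Lg$ for all $y$ and $n$.

If $f$ is orthogonal to all the vectors $\eu^{\iu y\cdot k}b_n$, then $\overline{f(k)}\cdot b_n(k)=0$ almost everywhere, by uniqueness of the Fourier transform. The vectors $b_n(k)$ span $k^\perp$ where $\chi(k)\ne0$, so $f=0$. As scalar products in $\h_\R$ are real, the real span of the $\eu^{\iu y\cdot k}b_n$ is dense in $\h_\R$. Since $f\mapsto\Phi(f)\psi$ is continuous for $\psi\in\Do$, the claim follows.
\end{proof}

\subsection{Reversing the kinetic energy}\label{s:kin}
This is the central step.

\begin{lemma}\label{kinetic}
For $j=1,2,3$, one has $v_j^2\in\Lg$.
\end{lemma}

\begin{proof}
Fix $j$ and $\kappa\in(\kappa_1,\kappa_2)$.

\smallskip
\emph{Step 1: two additional modes.}
Let $\tilde\h=\h\oplus\C^2$. We regard an orthonormal basis $\zeta_\pm$ of $\C^2$ as two modes of momentum $\pm\kappa\ve_j$ and energy $\kappa$, not coupled to the electron. This defines operators $\tilde k$ and $\tilde\omega$ on $\tilde\h$. Let $\tilde\Hi=\Hi\otimes\Gamma(\C^2)$, and define $\tilde\Do$ from $\h_\infty\oplus\C^2$ as $\Do$ was defined from $\h_\infty$. Put
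\[
f_1=\frac{\zeta_++\zeta_-}{\sqrt2},\qquad f_2=\frac{\iu(\zeta_--\zeta_+)}{\sqrt2},\qquad q_l=\Phi(f_l),\qquad p_l=\Phi(\iu f_l).
\]
The new modes have energy $\kappa N$ and momentum $\kappa L\ve_j$, where
\[
N=\tfrac12(\abs{q}^2+\abs{p}^2)-1,\qquad L=q_1p_2-q_2p_1 .
\]
The Lee-Low-Pines transformation of the enlarged system is $\tilde Z=\eu^{\iu\kappa x_jL}Z$. Its Hamiltonian is
\begin{equation}\label{Htilde}
\tilde H=\tilde Z(\HPF+\kappa N)\tilde Z^*=H-\kappa v_jL+\tfrac12\kappa^2L^2+\kappa N .
\end{equation}

We now exhibit the enlarged system as a limit of copies of the original one. For large $n$, let $\h_n^\pm\subset\h$ consist of the functions supported in $\abs{k\mp\kappa\ve_j}\le1/n$. These spaces are infinite-dimensional by \ref{A1}. Hence there is a unitary $\Theta_n:\tilde\h\to\h$ such that:
\begin{itemize}
\item $\Theta_n$ is the identity on the orthogonal complement of $\mathfrak m_n=\h_n^+\oplus\h_n^-\oplus\C^2$;
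\item $\Theta_n$ maps $\h_n^\pm\oplus\C\zeta_\pm$ onto $\h_n^\pm$;
\item $(\Theta_n\zeta_-)(k)=\overline{(\Theta_n\zeta_+)(-k)}$, so that $\Theta_nf_1,\Theta_nf_2\in\h_\R$.
\end{itemize}
Let $\Gamma_n=\Gamma(\Theta_n):\tilde\Hi\to\Hi$. We claim that
\begin{equation}\label{conv}
\Gamma_n^*\,\eu^{-\iu tH}\,\Gamma_n\to\eu^{-\iu t\tilde H}\quad\text{strongly.}
\end{equation}

Indeed, $\Gamma_n^*\HPF\Gamma_n$ has the form \eqref{PF}, with $\omega$ replaced by $\Theta_n^*\omega\Theta_n$, and with $\Theta_n^*$ applied to $\eu^{-\iu k\cdot x}G_l$ and $\eu^{-\iu k\cdot x}b_l$. The operator $\Theta_n^*\omega\Theta_n-\tilde\omega$ vanishes on $\mathfrak m_n^\perp$ and has norm at most $2/n$. The coupling functions change by vectors of $\mathfrak m_n$ whose norms tend to zero, uniformly in $x$. On $\mathfrak m_n$ we have $\tilde\omega\ge\kappa/2$. By \eqref{fieldbound}, the forms of $\Gamma_n^*\HPF\Gamma_n$ and $\HPF+\kappa N$ therefore have the same domain, and differ by at most $o(1)(\HPF+\kappa N+C)$. This implies convergence in the norm resolvent sense \cite[Theorem VIII.25(c)]{RS}. Moreover, $\Theta_n^*\eu^{\iu x\cdot k}\Theta_n\to\eu^{\iu x\cdot\tilde k}$ in norm for each $x$, so $\Gamma_n^*Z\Gamma_n\to\tilde Z$ strongly. This proves \eqref{conv}.

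Let $\tilde\Rc(T)$ be the set of unitaries on $\tilde\Hi$ which are strong limits of sequences $\Gamma_n^*U_n\Gamma_n$ with $U_n\in\Rc(T)$. It is closed, since the strong topology on $\Un(\tilde\Hi)$ is metrizable. Thus $\tilde\Rc$ is a scale. We write $\tilde\Kc(c)$ and $\tilde\Lg$ for the associated sets of operators on $\tilde\Do$. We have $\Gamma_n^*W(s\Theta_nf_l)\Gamma_n=\eu^{\iu sq_l}$. So \eqref{conv} and Lemma \ref{first} give
\[
\tilde H\in\tilde\Kc(1),\qquad 1,\,q_1,\,q_2\in\tilde\Lg .
\]

\smallskip
\emph{Step 2: $N\in\tilde\Lg$.}
Conjugation by $\eu^{\iu\lambda q_1}$ replaces $p_1$ by $p_1+\lambda$. It turns \eqref{Htilde} into a polynomial in $\lambda$ with leading term $\frac12\lambda^2(\kappa^2q_2^2+\kappa)$. By \ref{K3}, $q_2^2\in\tilde\Kc(0)$. Likewise $q_1^2\in\tilde\Kc(0)$. Put
\[
C(s)=\eu^{-\iu s\abs{q}^2/2},\qquad R(\theta)=\eu^{-\iu\theta N}.
\]
By \ref{K5}, $C(s)\in\tilde\Rc(0)$ for $s\ge0$.

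We have $\eu^{-\iu t\tilde H}=Y(t)R(\kappa t)$, where $Y(t)=\eu^{\iu\kappa x_jL}\eu^{-\iu tH}\eu^{-\iu\kappa x_jL}$. Since $C(s)$ and $R(\theta)$ commute with $L$, they commute with $Y(t)$. Also $Y(t)\to1$ strongly as $t\to0$. Replacing $R(\theta)$ by $\eu^{-\iu\theta\tilde H/\kappa}$ and letting $\theta\to0$, we obtain the following rule.
\begin{quote}
Suppose that, for every small $\theta>0$, a fixed operator is the product of a phase, at most four factors $R(\theta)$, and factors $C(s)$ belonging to $\tilde\Rc(0)$. Then this operator is in $\tilde\Rc(0)$.
\end{quote}

Conjugation by $C(s)$ and by $R(\theta)$ acts on each pair $(q_l,p_l)$ through the matrices
\[
\begin{pmatrix}1&0\\-s&1\end{pmatrix}\qquad\text{and}\qquad
\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}.
\]
By irreducibility of the Schr\"odinger representation, two products with the same matrix agree up to a phase.

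For $s=2\cot\theta$ the matrix of $C(s)R(\theta)$ has trace zero, so its fourth power is the identity. Hence, up to a phase,
\[
C(-s_0)=C(s-s_0)R(\theta)\big(C(s)R(\theta)\big)^3 .
\]
Given $s_0>0$, we have $s\ge s_0$ for small $\theta$. The rule shows that $C(s')\in\tilde\Rc(0)$ for all real $s'$.

Next, the upper right entry of the matrix of $R(\theta)C(s)R(\theta)$ is $\sin2\theta-s\sin^2\theta$. It takes every real value as $s$ varies. Two matrices in $SL(2,\R)$ with the same non-zero upper right entry differ by lower unitriangular factors on the left and on the right. So, if $\sin\alpha\neq0$, then $R(\alpha)$ equals $C(s')R(\theta)C(s)R(\theta)C(s'')$ up to a phase, for suitable $s,s',s''$. By the rule and by closedness, $R(\alpha)\in\tilde\Rc(0)$ for all $\alpha\in\R$. Thus $N\in\tilde\Lg$.

\smallskip
\emph{Step 3: coupling to the velocity.}
Conjugating $q_l$ by $R(\pi/2)$ gives $p_l\in\tilde\Lg$. Let $r$ be any of $q_1,q_2,p_1,p_2$. One of the admissible operators $\eu^{\pm\iu\lambda q_l}$, $\eu^{\pm\iu\lambda p_l}$ conjugates $L$ into $L+\lambda r$. Applying it to $\tilde H-\kappa N\in\tilde\Kc(1)$, we find
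\[
(\tilde H-\kappa N)+\lambda\big(-\kappa v_jr+\tfrac12\kappa^2(Lr+rL)\big)+\tfrac12\lambda^2\kappa^2r^2\in\tilde\Kc(1).
\]
By \ref{K3}, $r^2\in\tilde\Kc(0)$. The four squares add up to $2N+2\in\tilde\Lg$, so each of them is in $\tilde\Lg$. We may therefore remove the term in $\lambda^2$, and \ref{K3} gives
\begin{equation}\label{vr}
-\kappa v_jr+\tfrac12\kappa^2(Lr+rL)\in\tilde\Lg .
\end{equation}
The operator $\exp(\iu\pi(q_2^2+p_2^2)/2)$ is now admissible. It commutes with $v_j$, $q_1$, $p_1$ and changes the sign of $L$. Adding \eqref{vr} to its conjugate, for $r=q_1$ and $r=p_1$, gives $v_jq_1,\,v_jp_1\in\tilde\Lg$.

Both are tensor products of self-adjoint operators, so the algebraic tensor product $\Do\otimes\mathcal S(\R^2)$ is a core for them. By \ref{K5}, for every $s\in\R$ the set $\tilde\Rc(0)$ contains
\[
\eu^{\iu sv_jq_1}\,\eu^{\iu v_jp_1}\,\eu^{-\iu sv_jq_1}\,\eu^{-\iu v_jp_1}=\eu^{-\iu sv_j^2}\otimes1 .
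\]
The identity is the Weyl relation, in the spectral representation of $v_j$.

\smallskip
\emph{Step 4: return to the original system.}
Let $U=\eu^{-\iu sv_j^2}$ and $T>0$. Choose $U_n\in\Rc(T)$ with $\Gamma_n^*U_n\Gamma_n\to U\otimes1$. Then, for $\psi\in\Hi$,
\[
\norm{U_n\Gamma_n(\psi\otimes\Omega)-\Gamma_n(U\psi\otimes\Omega)}\to0 .
\]
Since $\Theta_nh\to h$ for $h\in\h$, we have $\Gamma_n(\phi\otimes\Omega)\to\phi$ for every $\phi\in\Hi$. Hence $U_n\to U$ strongly. So $U\in\Rc(0)$, and \ref{K4} concludes the proof.
\end{proof}

\subsection{Control at fixed total momentum}\label{s:fibre}
By a \emph{field polynomial} we mean a symmetric polynomial in finitely many $\Phi(f)$, $f\in\h_\infty$. From now on, $q_l=\Phi(f_l)$ and $p_l=\Phi(\iu f_l)$ refer to orthonormal vectors $f_l\in\h_\infty$. We write $\{\cdot,\cdot\}$ for the anticommutator.

\begin{lemma}\label{poly}
For every field polynomial $M$ and multi-index $\alpha$, the operators $P^\alpha M$ and $\sigma_lP^\alpha M$ are in $\Lg$. Moreover, $V(x)\in\Kc(1)$.
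\end{lemma}

\begin{proof}
\emph{Degree one.} By Lemma \ref{kinetic},
\begin{equation}\label{H1}
V(x)+\Hph-\tfrac g2\,\sigma\cdot B\in\Kc(1).
\end{equation}
By \eqref{weyl}, conjugation by $W(\lambda h)$, $h\in\h_\R$, adds $\lambda\Phi(\iu\omega h)$ and a constant to this operator. So $\Phi(\iu\omega h)\in\Lg$ by \ref{K3}. Since $\omega\h_\R$ is dense in $\h_\R$, we get $\Phi(f)\in\Lg$ for all $f\in\h_\infty$.

\emph{Degree two.} Let $h\in\h_\infty$ and $f=\iu k_jh$. Conjugation by $W(\lambda h)$ turns $v_j$ into $v_j-\lambda\Phi(f)$ plus a constant. A further conjugation by some $\eu^{\iu\xi\cdot x}$ removes the constant. Thus $(v_j-\lambda\Phi(f))^2\in\Lg$ for all $\lambda$, and
\begin{equation}\label{deg2}
\Phi(f)^2\in\Lg,\qquad\{v_j,\Phi(f)\}\in\Lg .
\end{equation}
For arbitrary $f\in\h_\infty$ this applies to $f_n=f\,1_{\{\abs{k_j}>1/n\}}$. We have $f_n\to f$ and $k_jf_n\to k_jf$, so both operators converge on $\Do$. Hence \eqref{deg2} holds for all $f\in\h_\infty$.

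\emph{All degrees.} Let $E\subset\h_\infty$ be finite-dimensional. The admissible operators $\eu^{\iu s\Phi(f)^2}$, $f\in E$, implement the symplectic transvections of $E$, which generate its real symplectic group. The real Weyl-ordered homogeneous polynomials of degree $d$ in the fields over $E$ form an irreducible representation of this group, namely the $d$-th symmetric power of the defining one. Since $E$ can be enlarged at will, it suffices to find one non-zero such polynomial in $\Lg$ for each $d\ge3$.

Take $0\neq f\in\h_\R$. The fields $\Phi(f)$, $\Phi(\iu k_jf)$ and $A_j$ commute, and $[v_j,\Phi(f)]=\iu\Phi(\iu k_jf)$. So conjugation by $\eu^{\iu\Phi(f)^2/2}$ turns $v_j$ into $v_j-\Phi(f)\Phi(\iu k_jf)$. Applying it to $\{v_j,\Phi(f)\}$ gives $\Phi(f)^2\Phi(\iu k_jf)\in\Lg$. This settles $d=3$. If the case $d\ge3$ is settled, conjugation of $p_1q_2^{d-1}$ by $\eu^{\iu q_1^3}$ gives $q_1^2q_2^{d-1}\in\Lg$, which settles $d+1$. Hence all field polynomials are in $\Lg$.

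\emph{Momentum and spin.} Let $\beta$ be $\omega$ or $k_j$. On $\Do_E$, the operator $\dG(\beta)$ agrees with the field polynomial $\dG(\Pi\beta\Pi)$, where $\Pi$ projects onto $E+\beta E$. Hence $\Hph$ and $\{\Pph_j,\Phi(f)\}$ are in $\Lg$. So is
\[
2P_j\Phi(f)=\{v_j,\Phi(f)\}+\{\Pph_j+gA_j,\Phi(f)\}.
\]
From \eqref{H1} we now get $V-\frac g2\sigma\cdot B\in\Kc(1)$. The vectors $b_1,b_2,b_3\in\h_\R$ are linearly independent. So, for $\lambda\neq0$, there is a symplectic map which multiplies $b_l$ by $\lambda$ and fixes the other two, and it is implemented by an admissible unitary. Conjugate by it, divide by $\abs{\lambda}$, and let $\lambda\to\pm\infty$. This gives $\sigma_lB_l\in\Lg$ for each $l$. Consequently $V(x)\in\Kc(1)$.

Finally, let $(X,f)$ be either $(P_j,f)$ with $f\neq0$, or $(\sigma_l,b_l)$. Suppose that $P^\alpha M\in\Lg$ for all field polynomials $M$. The conjugate of $P^\alpha M$ by the admissible operator $\eu^{\iu sX\Phi(f)}$ is a polynomial in $s$, with linear coefficient $XP^\alpha\,\iu[M,\Phi(f)]$. The map $M\mapsto\iu[M,\Phi(f)]$ is a directional derivative on Weyl symbols, so it is onto. Induction on $\abs{\alpha}$ completes the proof.
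\end{proof}

\begin{lemma}\label{fibre}
Every unitary operator commuting with $P$ belongs to $\Rc(0)$.
\end{lemma}

\begin{proof}
Such an operator is $\eu^{-\iu K}$, with $K$ bounded, self-adjoint and commuting with $P$. Let $\Fo_0$ be the algebraic Fock space over $\h_\infty$. Let $\Do_0\subset\Do$ be the algebraic tensor product of $\{\psi:\hat\psi\in C_c^\infty(\R^3)\}$, $\C^2$ and $\Fo_0$. By \ref{K5} it suffices to approximate $K$ on $\Do_0$ by $\Lg$.

By the Kaplansky density theorem, $K$ is a strong limit of finite sums of operators $\varphi(P)\otimes T$. Here $\varphi\in C_c(\R^3)$ is real, and $T$ is self-adjoint of finite rank with range in $\C^2\otimes\Fo_0$. By the Weierstrass theorem, $\varphi(P)$ is approximated on $\Do_0$ by real polynomials in $P$.

Given finitely many vectors of $\C^2\otimes\Fo_0$, choose $E$ and $n$ so that these vectors and the range of $T$ contain at most $n$ photons, all in $E$. Let $N_E$ be the number of photons in $E$. On the subspace $N_E\le n$ of $\Gamma(E)$, the matrix units of an occupation number basis are
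\[
\lvert\alpha\rangle\langle\gamma\rvert=(\alpha!\,\gamma!)^{-1/2}\,(a^\dagger)^\alpha\prod_{l=1}^n\Big(1-\frac{N_E}{l}\Big)\,a^\gamma .
\]
This formula respects adjoints. So $T$ agrees on the given vectors with $M_0+\sum_l\sigma_lM_l$, for some field polynomials $M_0,\dots,M_3$. Lemma \ref{poly} concludes the proof.
\end{proof}

\subsection{Reversing the potential}\label{s:pot}
We now disregard time, and use the constant scale whose members all equal $\Rc_\infty$. Its cones do not depend on $c$. We denote them by $\Kc_\infty$, and put $\Lg_\infty=\Kc_\infty\cap(-\Kc_\infty)$. Then $\Lg\subset\Lg_\infty$ and $V(x)\in\Kc_\infty$. For functions on $\R^3$, define
\begin{gather*}
\Vc=\{F\in\Oc:\ F(x)\in\Kc_\infty\},\qquad\Vc_0=\Vc\cap(-\Vc),\\
\Ac=\{F\in\Oc:\ F(x)\Phi(f)\in\Lg_\infty\text{ for all }f\in\h_\infty\}.
\end{gather*}
The convex cone $\Vc$ contains the affine functions. It is invariant under translations, since $\eu^{\iu y\cdot P}$ is admissible. By dominated convergence, it is closed in $\Oc$ under pointwise limits with a common polynomial bound.

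\begin{lemma}\label{algebra}
$\Ac$ is an algebra, $1\in\Ac\subset\Vc_0$, and $\partial_jF\in\Ac$ for every $F\in\Vc_0$.
\end{lemma}

\begin{proof}
Clearly $\Ac$ is a vector space containing $1$. Let $F,F'\in\Ac$ and $f\in\h_\infty$, and take the modes $f_1,f_2$ orthogonal to $f$. The admissible operator $\eu^{\iu sF(x)q_1}\eu^{\iu tF'(x)q_2}$ conjugates $p_1$ into $p_1+sF$. So $F\in\Vc_0$. It conjugates $p_1p_2\Phi(f)$ into $(p_1+sF)(p_2+tF')\Phi(f)$. The coefficient of $st$ shows that $FF'\in\Ac$.

If $F\in\Vc_0$, conjugation by $\eu^{-\iu sP_j\Phi(f)}$ gives $F(x+s\Phi(f)\ve_j)\in\Lg_\infty$. The difference quotient at $s=0$ converges on $\Do$ to $\partial_jF(x)\Phi(f)$.
\end{proof}

\begin{lemma}\label{polyrev}
Every polynomial in $\Vc$ belongs to $\Vc_0$.
\end{lemma}

\begin{proof}
First let $Q\in\Vc$ be a quadratic form. In suitable orthonormal coordinates $Q=\sum_j\lambda_jx_j^2$. By Lemma \ref{poly}, $K=\sum_j\lambda_j(x_j^2+P_j^2)\in\Kc_\infty$, so $\eu^{-\iu tK}\in\Rc_\infty$ for $t>0$. Choose $t_n\to\infty$ with $t_n\lambda_j\to0$ modulo $2\pi$ for each $j$. Then $\eu^{-\iu(t_n-t)K}\to\eu^{\iu tK}$ strongly. Hence $-K\in\Kc_\infty$, and $Q\in\Vc_0$.

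Choose linear coordinates $(s,z)$ on $\R^3$ such that the coordinates $s$ form a basis of the span of all first derivatives of all quadratic forms in $\Vc$. Either group of coordinates may be empty. Let $\mathcal Z$ be the space of sums of a polynomial in $s$ and an affine function. By Lemma \ref{algebra}, $\mathcal Z\subset\Vc_0$. By construction, every quadratic form in $\Vc$ is a polynomial in $s$, hence lies in $\mathcal Z$.

Suppose that $\Vc\setminus\mathcal Z$ contains a polynomial, and let $F$ be one of minimal degree. Given $y\in\R^3$, let $n\ge0$ be the largest integer with $\partial_y^nF\notin\mathcal Z$. Expand $F(x+\lambda y)$ in $\lambda$ and remove the terms of order greater than $n$, which lie in $\Vc_0$. Dividing by $\lambda^n$ and letting $\lambda\to+\infty$ gives $\partial_y^nF\in\Vc$. By minimality $n=0$.

So all first derivatives of $F$ are in $\mathcal Z$. It follows that no monomial of $F$ of degree at least $3$ contains a variable $z$. Thus $F$ is congruent modulo $\mathcal Z$ to a quadratic form. This form belongs to $\Vc$, hence to $\mathcal Z$, which is a contradiction.
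\end{proof}

\begin{lemma}\label{potrev}
Let $\rho\ge0$ be a Schwartz function with compactly supported Fourier transform. Then $V_\rho=V*\rho$ belongs to $\Vc_0$.
\end{lemma}

\begin{proof}
By \ref{A2}, $V_\rho\in\Oc$ and $\abs{V_\rho(x)}\le C\jap{x}^m$. All translates of $V$ are in $\Kc_\infty$. For $\psi\in\Do$, the map $y\mapsto V(\cdot-y)\psi$ is continuous and polynomially bounded in $\Hi$. Approximating the convolution by Riemann sums gives $V_\rho\in\Vc$.

Fix a Schwartz function $w\ge0$ with $w(0)=1$ and compactly supported Fourier transform. For $x\in\R^3$ and $0<\eps\le1$, the Fourier transform of the Schwartz function $y\mapsto w(\eps y)V_\rho(x-y)$ is supported in a fixed ball. So, for a fixed small $\eta>0$, the Poisson summation formula reads
\[
F_\eps(x):=\sum_{y\in\eta\Z^3}w(\eps y)V_\rho(x-y)=\eta^{-3}\int w(\eps y)V_\rho(x-y)\,dy .
\]
The sum has non-negative coefficients, and its term $y=0$ is $V_\rho$. Hence
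\[
F_\eps\in\Vc,\qquad F_\eps-V_\rho\in\Vc .
\]
In the integral, derivatives can be moved onto $w$. This gives $\abs{\partial^\alpha F_\eps(x)}\le C_\alpha\eps^{\abs{\alpha}-m-3}\jap{x}^m$. So the Taylor polynomial $T_\eps$ of $F_\eps$ at $0$, of degree $m+3$, satisfies
\begin{equation}\label{taylor}
\abs{F_\eps(x)-T_\eps(x)}\le C\eps\jap{x}^{2m+4}.
\end{equation}

In the finite-dimensional space of polynomials of degree at most $m+3$, fix a norm and a complement of the subspace of those lying in $\Vc_0$. Write $T_\eps=T_\eps^0+T_\eps'$, with $T^0_\eps\in\Vc_0$ and $T_\eps'$ in the complement. We claim that $T_\eps'\to0$ as $\eps\to0$. Otherwise, along a sequence, $\norm{T_\eps'}$ is bounded below and $T_\eps'/\norm{T_\eps'}$ converges to some $T'\neq0$ in the complement. By \eqref{taylor}, $T'$ is also the limit of $(F_\eps-T_\eps^0)/\norm{T'_\eps}\in\Vc$, with a common polynomial bound. Then $T'\in\Vc$, and $T'\in\Vc_0$ by Lemma \ref{polyrev}. This is a contradiction.

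Therefore the functions $F_\eps-V_\rho-T_\eps^0\in\Vc$ converge to $-V_\rho$, with a common polynomial bound. So $-V_\rho\in\Vc$.
\end{proof}

\subsection{Conclusion}\label{s:end}
Assume that $V$ has no period. By Lemmas \ref{algebra} and \ref{potrev}, $\Ac$ contains all the functions $\partial_jV_\rho$.

These functions separate points. Indeed, suppose that they all agree at $x$ and $x+y$. The class of functions $\rho$ is invariant under translations, so every $\nabla V_\rho$ is invariant under translation by $y$. The class also contains an approximate identity, so $V(\cdot+y)-V$ is a constant $\gamma$. The average of $V$ over the unit ball centred at $ny$ is then $n\gamma$ plus a constant, for $n\in\Z$. By \ref{A2} these averages are bounded below. Hence $\gamma=0$, and so $y=0$.

By the Stone-Weierstrass theorem, $x_j$ is a uniform limit of elements of $\Ac$ on every ball. So $\pm x_j\Phi(f)$ is approximated by $\Lg_\infty$ on the vectors of $\Do$ with compact support in $x$. These vectors form a core, being dense and invariant under $\eu^{\iu sx_j\Phi(f)}$. By \ref{K5} and \ref{K4}, $x_j\Phi(f)\in\Lg_\infty$. The following lemma completes the proof of Theorem \ref{main}.

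\begin{lemma}\label{swap}
If $x_j\Phi(f)\in\Lg_\infty$ for all $j$ and all $f\in\h_\infty$, then $\Rc_\infty=\Un(\Hi)$. If these operators are in $\Lg$, then $\Rc(0)=\Un(\Hi)$.
\end{lemma}

\begin{proof}
Let $\Rc$ denote $\Rc_\infty$ or $\Rc(0)$, respectively. For finite-dimensional $E\subset\h_\infty$, write $\Hi=\Hi_E\otimes\Gamma(E^\perp)$ with $\Hi_E=L^2(\R^3)\otimes\C^2\otimes\Gamma(E)$. If $K$ is bounded and self-adjoint, and $K_E$ is its compression to $\Hi_E\otimes\Omega$, then $K_E\otimes1\to K$ strongly as $E$ increases. Hence the unitaries $U_E\otimes1$ are dense in $\Un(\Hi)$, and it suffices to show that they belong to $\Rc$.

Take three modes $f_1,f_2,f_3$ orthogonal to $E$. By hypothesis and by Lemma \ref{poly}, the operator
\[
S=\prod_{j=1}^3\eu^{\iu P_jq_j}\,\eu^{-\iu x_jp_j}\,\eu^{\iu P_jq_j}
\]
and its inverse are in $\Rc$. It acts by $(S\psi)(x,q)=\psi(q,-x)$, so it exchanges the position of the electron with the three modes. Therefore $S^*(U_E\otimes1)S$ acts only on the spin and the photons. It commutes with $P$, and belongs to $\Rc$ by Lemma \ref{fibre}. Hence so does $U_E\otimes1$.
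\end{proof}

\section{Proof of Theorem \ref{fast}}

Part (i) is contained in Lemmas \ref{first} and \ref{fibre}.

For (ii), let $V$ be bounded and $U\in\Rc(0)$. Then $U$ is a strong limit of propagators whose durations tend to zero. For fixed $y$, pass to a subsequence along which the phase in \eqref{transl} converges. This gives $T_y^*UT_y=z(y)U$ with a scalar $z(y)$. The function $z$ is a continuous character of $\R^3$, so $z(y)=\eu^{\iu\xi\cdot y}$ for some $\xi$. Then $\eu^{\iu\xi\cdot x}U$ commutes with all $T_y$, and $U\in\mathcal G$.

For (iii), recall that $V\in\Kc(1)$ by Lemma \ref{poly}. Conjugation by the admissible operator $S_\lambda=\eu^{-\iu\lambda P_j\Phi(f)}$ gives
\[
Q(x)+\lambda\,\partial_jQ(x)\,\Phi(f)+\lambda^2Q(\ve_j)\,\Phi(f)^2+S_\lambda^*V_1S_\lambda\in\Kc(1).
\]
The third term is in $\Lg$ and can be removed. Since $S_\lambda$ commutes with $P$, the Sobolev inequality gives $\norm{V_1S_\lambda\psi}\le C\norm{(P^2+1)\psi}$, uniformly in $\lambda$. Dividing by $\abs{\lambda}$ and letting $\lambda\to\pm\infty$, we obtain $\partial_jQ(x)\Phi(f)\in\Lg$. The derivatives $\partial_jQ$ span all linear forms, so Lemma \ref{swap} applies. \qed

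\section{Proof of Theorem \ref{bounded}}

The idea is that a bounded force cannot make the trapped electron catch an outgoing wave. We work in the original representation \eqref{PF}.

Let $\eta\neq0$ be a smooth transverse vector field with compact support in the shell of \ref{A1}. Put $h=\abs{k}^{1/2}\chi^{-1}\eta$ and $h_t=\eu^{-\iu t\omega}h$. Conjugation by $W(h_t)$ adds to $A(x)$ the classical wave
\[
\alpha_t(x)=\im\int\eu^{\iu t\abs{k}-\iu k\cdot x}\,\overline{\eta(k)}\,dk ,
\]
and adds its curl to $B(x)$. Four integrations by parts in $\abs{k}$ give
\begin{equation}\label{wave}
\abs{\alpha_t(x)}+\abs{\nabla\alpha_t(x)}\le C\jap{x}^4t^{-4},\qquad t\ge1 .
\end{equation}

Let $\Psi_{\rm fin}=\psi_0\otimes\Omega$, with $\psi_0\in C_c^\infty(\R^3;\C^2)$ normalized. Choose $f\in\h_\infty$ with $\im\inner{f}{h}=\pi$. For $\tau\ge1$, let $\Psi_{\rm in}=W(\eu^{-\iu\tau\omega}f)\Psi_{\rm fin}$. The norm of $\Psi_{\rm in}$ in $\Qo$ does not depend on $\tau$. Given a control with $\abs{u}\le c$, put
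\[
\psi(t)=\Upsilon^u_t\Psi_{\rm in},\qquad M(t)=\inner{\psi(t)}{W(h_{\tau+t})\psi(t)} .
\]
Below, constants do not depend on $\tau$, $t$ or $u$.

Write $D=-\iu\nabla-gA(x)$, and let $\mathcal E(t)$ be the form of $\HPF$ evaluated at $\psi(t)$. The energy identity in the velocity gauge reads $\mathcal E'(t)=-u(t)\cdot\inner{\psi(t)}{D\psi(t)}$. The hypothesis on $V$ gives $\norm{D\psi}^2+\norm{\jap{x}^4\psi}^2\le C(\mathcal E+C)$. Hence $\abs{\mathcal E'}\le C(\mathcal E+C)^{1/2}$, and
\begin{equation}\label{growth}
\norm{D\psi(t)}+\norm{\jap{x}^4\psi(t)}\le C(1+t).
\end{equation}

The operator $W(h_t)=\eu^{-\iu t\Hph}W(h)\eu^{\iu t\Hph}$ preserves $\Qo$ and commutes with functions of $x$. We may therefore differentiate $M$ in the velocity gauge, in the sense of forms. The contribution of $\Hph$ cancels the derivative of $W(h_{\tau+t})$. Only the commutators with the kinetic and Pauli terms remain. With $\alpha=\alpha_{\tau+t}$, estimates \eqref{wave} and \eqref{growth} give
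\[
\abs{M'(t)}\le C\big(\norm{D\psi}\,\norm{\abs{\alpha}\psi}+\norm{\abs{\nabla\alpha}\psi}\big)\le C\,\frac{(1+t)^2}{(\tau+t)^4}.
\]
So $\abs{M(t)-M(0)}\le C/\tau$ for all $t\ge0$.

Let $\mu=\eu^{-\norm{h}^2/4}$. By \eqref{weyl}, $M(0)=-\mu$. On the other hand, $\inner{\Psi_{\rm fin}}{W(h_{\tau+t})\Psi_{\rm fin}}=\mu$ for all $t$. It follows that
\[
2\,\norm{\psi(t)-\Psi_{\rm fin}}\ge2\mu-C/\tau .
\]
For large $\tau$ the right-hand side is at least $\mu$, for every $t$ and every control with $\abs{u}\le c$. \qed

\appendix
\section{Ancillary results}

\begin{proof}[Proof of Lemma \ref{calculus}]
The statements on scaling and approximation in \ref{K1}, as well as \ref{K4}, follow directly from Definition \ref{cone}.

For the sum, let $U_1,U_2$ be the unitaries which the definition associates with $K_1,K_2$ at time $t$. Then
\begin{align*}
\norm{U_1U_2\psi-\psi+\iu t(K_1+K_2)\psi}\le{}&\sum_{l=1,2}\norm{U_l\psi-\psi+\iu tK_l\psi}\\
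&+t\,\norm{(U_1-1)K_2\psi}.
\end{align*}
When choosing $U_1$, add to the finite set a vector of $\Do$ within $\eps$ of each $K_2\psi$. The last norm is then at most $2\eps+O(t)$. This proves \ref{K1}.

For \ref{K2}, apply the definition to the finite set $SF$ and replace $U$ by $S^*US$. This costs an arbitrarily small additional time.

For \ref{K3}, note that $\abs{\lambda}^{-d}\sum_n\lambda^nK_n\in\Kc(c\abs{\lambda}^{-d})$. Let $\lambda\to\pm\infty$ and use \ref{K1}.

For \ref{K5} we use the Trotter-Chernoff theorem in the following form \cite[Chapter 1, Theorem 6.5]{EK}. Let $K$ be self-adjoint and $t>0$. Let $U_n$ be contractions and $m_n\to\infty$ integers such that $(m_n/t)(U_n-1)\psi\to-\iu K\psi$ for all $\psi$ in a core of $K$. Then $U_n^{m_n}\to\eu^{-\iu tK}$ strongly.

Choose a sequence $\psi_l\in\Do_0$ which is dense in the graph norm of $K$. For each $n$, choose $K_n\in\Kc(0)$ with $\norm{(K_n-K)\psi_l}\le1/n$ for $l\le n$. By Definition \ref{cone} there are $m_n\ge n$ and $U_n\in\Rc(t/(nm_n))$ with
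\[
\norm{(m_n/t)(U_n-1)\psi_l+\iu K_n\psi_l}\le1/n,\qquad l\le n .
\]
The theorem applies on the span of the $\psi_l$. Since $U_n^{m_n}\in\Rc(t/n)$, the limit $\eu^{-\iu tK}$ belongs to $\Rc(T)$ for every $T>0$.
\end{proof}

\begin{thebibliography}{BMPS}

\bibitem[AS]{AS}
\textsc{Agrachev, A.A.; Sarychev, A.V.}: Navier-Stokes equations: controllability by means of low modes forcing, {\it J. Math. Fluid Mech.} {\bf 7}: 108--152 (2005).

\bibitem[BB]{BB}
\textsc{Bliss, R.S.; Burgarth, D.}: Quantum control of infinite-dimensional many-body systems, {\it Phys. Rev. A} {\bf 89}: 032309 (2014).

\bibitem[BMPS]{BMPS}
\textsc{Boscain, U.; Mason, P.; Panati, G.; Sigalotti, M.}: On the control of spin-boson systems, {\it J. Math. Phys.} {\bf 56}: 092101 (2015); arXiv:1503.05937.

\bibitem[BP]{BP}
\textsc{Beauchard, K.; Pozzoli, E.}: Examples of small-time controllable Schr\"odinger equations, arXiv:2407.05698.

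\bibitem[DN]{DN}
\textsc{Duca, A.; Nersesyan, V.}: Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation, arXiv:2101.12103.

\bibitem[EK]{EK}
\textsc{Ethier, S.N.; Kurtz, T.G.}: {\it Markov Processes: Characterization and Convergence}, Wiley, New York, 1986.

\bibitem[HK]{HK}
\textsc{Heinze, M.; Keyl, M.}: Controllability of the Jaynes-Cummings-Hubbard model, arXiv:1811.10529.

\bibitem[JK]{JK}
\textsc{Jurdjevic, V.; Kupka, I.}: Polynomial control systems, {\it Math. Ann.} {\bf 272}: 361--368 (1985).

\bibitem[Ki]{Ki}
\textsc{Kisy\'nski, J.}: Sur les op\'erateurs de Green des probl\`emes de Cauchy abstraits, {\it Studia Math.} {\bf 23}: 285--328 (1964).

\bibitem[KZS]{KZS}
\textsc{Keyl, M.; Zeier, R.; Schulte-Herbr\"uggen, T.}: Controlling several atoms in a cavity, {\it New J. Phys.} {\bf 16}: 065010 (2014).

\bibitem[LB]{LB}
\textsc{Lloyd, S.; Braunstein, S.L.}: Quantum computation over continuous variables, {\it Phys. Rev. Lett.} {\bf 82}: 1784--1787 (1999).

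\bibitem[LLP]{LLP}
\textsc{Lee, T.D.; Low, F.E.; Pines, D.}: The motion of slow electrons in a polar crystal, {\it Phys. Rev.} {\bf 90}: 297--302 (1953).

\bibitem[Lo]{Lo}
\textsc{Lonigro, D.}: Rank-one quantum control in infinite dimensions with application to closed waveguides, arXiv:2612.48969.

\bibitem[LPL]{LPL}
\textsc{Liang, R.; Pozzoli, E.; Leibscher, M.; Sigalotti, M.; Koch, C.P.; Boscain, U.}: Enhancing the controllability of quantum systems via a static field, arXiv:2504.17303.

\bibitem[Mi]{Mi}
\textsc{Mirrahimi, M.}: Lyapunov control of a quantum particle in a decaying potential, {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} {\bf 26}: 1743--1765 (2009).

\bibitem[MR]{MR}
\textsc{Mirrahimi, M.; Rouchon, P.}: Controllability of quantum harmonic oscillators, {\it IEEE Trans. Automat. Control} {\bf 49}: 745--747 (2004).

\bibitem[PP]{PP}
\textsc{Pinna, L.; Panati, G.}: Approximate controllability of the Jaynes-Cummings dynamics, arXiv:1712.05666.

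\bibitem[RS]{RS}
\textsc{Reed, M.; Simon, B.}: {\it Methods of Modern Mathematical Physics. Volume I: Functional Analysis}, revised edition, Academic Press, New York, 1980.

\bibitem[SM]{SM}
\textsc{S{\o}rensen, A.; M{\o}lmer, K.}: Entanglement and quantum computation with ions in thermal motion, {\it Phys. Rev. A} {\bf 62}: 022311 (2000).

\bibitem[Sp]{Sp}
\textsc{Spohn, H.}: {\it Dynamics of Charged Particles and Their Radiation Field}, Cambridge University Press, 2004.

\end{thebibliography}
\end{document}
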